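\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\hP}{\widehat P}
\newcommand{\bP}{\overline P}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\tq}{\widetilde q}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}

\title{Volume Bounds the Number of Phases\\ in Cooperative Reward-Free Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barnea, Levy and Mansour showed that exploring an MDP with horizon $H$ and $A$ actions in $\rho$ parallel phases can require about $A^{H/\rho}$ agents, even with two states. Their instance sends every mistake to a sink. We ask what happens when the dynamics \emph{preserve volume}, meaning that uniformly random actions induce a doubly stochastic matrix at every step. The dynamics may still be stochastic and change arbitrarily from step to step.

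We show that the horizon threshold then disappears. With $S$ states, no policy reaches a state more than $A^{S-1}$ times as often as the random policy does, whatever the horizon. Moreover, $2S$ phases suffice for polynomially many agents. The tradeoff has an unexpected base. For two actions and long horizons, up to polynomial factors, one phase takes $2^S$ agents, while $\rho$ phases take $4^{(1-o(1))S/\rho}$ as $\rho$ grows. More generally, we assign to every MDP a volume $v$, which depends only on the random policy. We prove that $\min\{H,\frac{A}{A-1}v\}$ replaces $H$ in the tradeoff, and that this is optimal for every $\rho$ up to polynomial factors.
\end{abstract}

\section{Introduction}

In cooperative reward-free exploration, a team of agents learns the dynamics of an unknown Markov decision process (MDP) well enough to plan for any reward supplied later. The team works in phases. During a phase each agent runs one episode, and the agents pool their observations before the next phase. Phases cost time and agents cost hardware, so one would like to know how the two trade off.

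Barnea, Levy and Mansour~\cite{BLM} found a threshold at the scale of the horizon $H$. Polynomially many agents succeed in $H$ phases, whereas $\rho$ phases can require $\Omega(A^{(H-1)/\rho}/\rho)$ agents. Their hard instance is a combination lock with two states. At each step one secret action keeps the agent in the good state, and all other actions lead to a sink.

The sink can absorb any amount of probability. Many environments have no such place. Examples are a grid whose walls move over time, a puzzle whose moves are permutations, and an invertible system on a finite group with additive noise. In all three, a uniformly random action maps the uniform distribution on states to itself. We call such dynamics \emph{volume preserving} and ask:
\begin{center}
\emph{Does the horizon threshold survive when the dynamics preserve volume?}
\end{center}
One might expect that it does. Every step has its own unknown transitions, the agents all start in one state, and nothing forces the system to mix. We show that it does not.

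\textbf{Our contributions.}
We define the \emph{volume} of an MDP as the least mass of random walkers, released at states and times of our choice, that puts unit mass on every reachable state at every time. A volume-preserving MDP has volume at most $S$. The lock of~\cite{BLM} has volume about $(1-1/A)H$.
\begin{itemize}
\item \textbf{Coverage by random actions.}
In an MDP of volume $v$, the state occupancy of any policy is at most $A^{Av/(A-1)}$ times that of the random policy. For volume-preserving dynamics the sharp factor is $A^{S-1}$ (Theorem~\ref{thm:cover}).
\item \textbf{Upper bound.}
An efficient algorithm, which is not told $v$, explores in $\rho$ phases with
\[
\widetilde O\big(A^{D/\rho}\,\mathrm{poly}(S,A,H)/\epsilon^2\big)\ \text{ agents},\qquad D=\min\Big\{H,\ \frac{A}{A-1}\,v\Big\}
\]
(Theorem~\ref{thm:upper}). For volume-preserving dynamics this lowers the number of phases from $H$ to $2S$.
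\item \textbf{Lower bound.}
The factor $A^{D/\rho}$ is necessary for every $\rho$, up to polynomial factors. Within the volume-preserving class, the constant $A/(A-1)$ is optimal as $\rho\to\infty$, although it can be removed when $\rho=1$ (Theorem~\ref{thm:lower}). So $\rho$ phases can cost exponentially more agents than the $\rho$-th root of the one-phase cost.
\end{itemize}
The usual comparison between a policy and the random policy loses a factor $A$ at every step. We compare the two on all \emph{sets} of states at once, allowing a loss that is exponential in the volume outside the set. This stronger statement passes from one step to the next with no further loss.

\subsection{Related Work}

\textbf{Reward-free exploration.}
The problem was formalized in~\cite{Jin}. Its sequential sample complexity is $\widetilde\Theta(S^2AH^3/\epsilon^2)$~\cite{Menard,RC}, and~\cite{ATK} gives instance-dependent bounds. Liu and Brunskill~\cite{LB} give conditions under which random actions explore a stationary MDP efficiently. Our dynamics are not stationary, and random actions alone can need exponentially many episodes.

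\textbf{Few phases.}
Besides~\cite{BLM}, the closest work is that of Zhang, Jiang, Zhou and Ji~\cite{ZJZJ}. They obtain near-optimal regret over $K$ episodes with $O(H+\log\log K)$ batches and show that $\Omega(H/\log_AK)$ batches are needed. See~\cite{Huang,Qiao} for deployment and switching costs. All of these upper bounds grow at least linearly with $H$. Our algorithm reuses ingredients from~\cite{BLM,ZJZJ}: steering to a target under an estimated model, continuing with random actions, estimating transitions to relative error $O(1/H)$, and sending unexplained mass to a sink. What is new is the bound on how far one phase advances.

\textbf{Branching programs and finite memory.}
A deterministic volume-preserving MDP is a regular read-once branching program. Braverman, Rao, Raz and Yehudayoff~\cite{BRRY} construct hitting sets for these programs from the fact that the reachable set never shrinks. That idea gives the deterministic case of our $A^{S-1}$ bound. The form of the bound also recalls the likelihood-ratio bound of Hellman and Cover~\cite{HC} for time-invariant automata.

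\textbf{Markov chains.}
Our key step uses the evolving sets of Morris and Peres~\cite{MP}, which have been applied to time-varying chains in, for example,~\cite{DHMP}. Our volume is a space-time version of capacity from potential theory~\cite{KSK}. Avin, Kouck\'y and Lotker~\cite{AKL} show that a walk with uniform stationary distribution covers a connected evolving graph in polynomial time. We assume no connectivity, and our targets must be reached at a prescribed time.

\section{Preliminaries}

\textbf{MDPs.}
An MDP $\M$ has $S\ge2$ states, $A\ge2$ actions and horizon $H\ge2$. A \emph{node} is a pair $x=(h,s)$ with $0\le h<H$. Its layer is $h(x)=h$, and $\X_h$ is the set of nodes in layer $h$. Episodes start at a fixed $x_0\in\X_0$. For $h<H-1$, action $a$ at $x\in\X_h$ leads to $y\in\X_{h+1}$ with probability $P(y\mid x,a)$. We omit the transition after the last action, since it affects no value.

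A reward function has values $r(x,a)\in[0,1]$. The expected total reward of a policy $\pi$ is $V^\pi_{P,r}$, and $q^\pi(x)$ is the probability that $\pi$ visits $x$. Functions on nodes extend to sets by summation. Throughout,
\[
\alpha=1-1/A,\qquad \lambda=A^{1/\alpha}.
\]

\textbf{Phases and agents.}
We use the protocol of~\cite{BLM}. In each of $\rho$ phases, the learner assigns policies to $m$ agents and then observes their independent trajectories. Afterwards it receives a reward function and must return an $\epsilon$-optimal policy. Our lower bounds allow randomized, history-dependent policies.

\textbf{The random walk.}
Uniformly random actions induce the kernel $\bP(y\mid x)=\frac1A\sum_aP(y\mid x,a)$. We write $\bP_h$ for its $S\times S$ matrix at layer $h$. For every action $a$ and set $B$,
\begin{equation}\label{eq:dom}
P(B\mid x,a)\le\min\{1,\ A\bP(B\mid x)\}.
\end{equation}
Let $U(w,x)$ be the probability that this walk, started at node $w$, visits $x$. In particular $U(w,w)=1$. A node $x$ is \emph{reachable} if $U(x_0,x)>0$. The MDP is \emph{volume preserving} if every $\bP_h$ is doubly stochastic.

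\textbf{Volume.}
A \emph{supply} is a nonnegative function $\nu$ on nodes. Its mass is $|\nu|=\sum_w\nu(w)$, and its flow is $\nu U(x)=\sum_w\nu(w)U(w,x)$. The flow $\mu=\nu U$ satisfies
\begin{equation}\label{eq:flow}
\mu(y)=\nu(y)+\sum_x\mu(x)\bP(y\mid x),\qquad \mu(\X_h)\le\mu(\X_{H-1})=|\nu|.
\end{equation}

\begin{definition}
The \emph{volume} $\vol(\M)$ is the least mass of a supply $\nu$ with $\nu U\ge1$ on all reachable nodes.
\end{definition}

Supplies appear only in the analysis. Agents always start at $x_0$.

\begin{proposition}\label{prop:vol}
(i) If $\M$ is volume preserving, then $\vol(\M)\le S$.\\
(ii) If all $\bP_h$ share a positive stationary distribution $\sigma$, then $\vol(\M)\le1/\sigma_{\min}$.\\
(iii) Every MDP satisfies $\vol(\M)\le S+\sum_{h,s'}\big(1-\sum_s\bP_h(s'\mid s)\big)_+$.
\end{proposition}
\begin{proof}
For (ii), place the supply $\sigma/\sigma_{\min}$ on layer $0$. For (iii), place one unit on each node of layer $0$, and place the $(h,s')$ summand on node $(h+1,s')$. By~\eqref{eq:flow} and induction, both flows are at least $1$ everywhere. Part (i) is a special case of either.
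\end{proof}

\section{Upper Bound}

For intuition, consider deterministic volume-preserving dynamics. The number of reachable states cannot decrease from one layer to the next. When it stays the same, the walk restricted to the reachable states is doubly stochastic, so their smallest probability does not fall. At each of the at most $S-1$ other steps, it falls by at most a factor $A$. Sharing these steps among the phases suggests that $A^{S/\rho}$ agents should suffice.

With stochastic transitions this argument fails. Tiny probabilities can make every state reachable at once, and a policy can gain a small advantage at each of arbitrarily many steps. The suggested bound $A^{S/\rho}$ is in fact false, as Section~\ref{sec:lower} shows. The one-phase statement nevertheless remains true.

\begin{theorem}\label{thm:cover}
Every policy $\pi$ and node $x$ satisfy $q^\pi(x)\le\lambda^{\vol(\M)}\,U(x_0,x)$. If $\M$ is volume preserving, then for every $h$ and $B\subseteq\X_h$,
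\[
q^\pi(B)\le A^{S-|B|}\,U(x_0,B).
\]
\end{theorem}

To use several phases, Algorithm~\ref{alg} steers each agent to a random node and lets it act randomly from there. It estimates all layers in every phase. The estimate is at most the empirical frequency, so its rows sum to at most $1$. The missing mass goes to an absorbing state with zero reward. If the random actions are drawn in advance, each agent's policy is deterministic and Markov.

\begin{algorithm}[t]
\caption{Steer and Drift}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $m,\rho,\delta$. Set $\ell=\ln(4\rho S^2AH/\delta)$, $\zeta=\sqrt{2\ell}$ and $\hP=0$.
\For{phase $i=1,\dots,\rho$}
\State For each node $w$, compute a policy $\hpi^w$ most likely to reach $w$ under $\hP$.
\For{each agent, independently}
\State Draw $w$ uniformly from the $SH$ nodes.
\State Follow $\hpi^w$ in layers $h<h(w)$, and act uniformly at random in layers $h\ge h(w)$.
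\EndFor
\State Using the counts $N(x,a)$ and $N(x,a,y)$ of this phase, set
\[
\hP(y\mid x,a)=\Bigg(\frac{\big(\sqrt{N(x,a,y)}-\zeta\big)_+}{\sqrt{N(x,a)}+\zeta}\Bigg)^{2}.
\]
\EndFor
\State \textbf{Output} $\hP$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$ and $\vol(\M)\le v$. Put $D=\min\{H,v/\alpha\}$ and $\Gamma=A^{D/\rho}$. Run Algorithm~\ref{alg} for $\rho$ phases with
\[
m\ \ge\ 2^{14}\,\frac{S^7A^2H^{10}\ell}{\epsilon^2}\;\Gamma(1+\ln\Gamma)
\]
agents. With probability at least $1-\delta$, all policies $\pi$ and rewards $r$ satisfy
\begin{equation}\label{eq:goal}
0\le V^\pi_{P,r}-V^\pi_{\hP,r}\le\epsilon .
\end{equation}
In particular, for every reward, a policy that is optimal under $\hP$ is $\epsilon$-optimal under $P$.
\end{theorem}

\begin{corollary}\label{cor:one}
Let $\M$ be volume preserving. Run one phase with $m\ge128\,\ell S^2H^4A^S/\epsilon^2$ uniformly random agents, and use the estimator of Algorithm~\ref{alg}. Then~\eqref{eq:goal} holds with probability at least $1-\delta$.
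\end{corollary}

\paragraph{Discussion.}
For volume-preserving dynamics $D\le2S$, so $2S$ phases give $\Gamma\le A$. Proposition~\ref{prop:vol}(iii) makes this conclusion robust: each unit of total deficit in the column sums costs at most two more phases. The theorem saves phases when the volume is small compared with $H$. We have not optimized its polynomial factor, which is larger than that of~\cite{BLM}.

\subsection{Analysis}

We prove the key inequality here and complete the proofs in Appendix~\ref{app:upper}. The following lemma is the source of the two bases $\lambda$ and $A$.

\begin{lemma}\label{lem:scalar}
Let $g\in[0,1]$. Let $n:[0,1)\to\mathbb R$ be a step function such that $\int_0^1n\ge0$ and $n-\one_{[0,g)}$ is nonincreasing. Then
\[
\int_0^g\lambda^{n(t)}\,dt\ \ge\ \min\{1,Ag\}.
\]
If $n$ is integer valued, the same holds with $A$ in place of $\lambda$.
\end{lemma}
\begin{proof}
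Assume $g>0$. The function $n-\one_{[0,g)}$ is nonincreasing and has mean at least $-g$. Its mean over $[0,g)$ is therefore also at least $-g$. By Jensen's inequality, the integral is at least $g\lambda^{1-g}$. For $g\le1/A$ this is at least $g\lambda^\alpha=Ag$. For $g\ge1/A$ it is at least $1$, because $\ln g+(1-g)\ln\lambda$ is concave and vanishes at $g=1/A$ and at $g=1$.

Now let $n$ be integer valued. If $n\ge1$ throughout $[0,g)$, then $\int_0^gA^n\ge Ag$. Otherwise $n\le0$ somewhere in $[0,g)$, which forces $n\le-1$ on $[g,1)$. Hence $\int_0^gn\ge1-g$. Since $A^j\ge1+j$ for every integer $j$, we get $\int_0^gA^n\ge g+(1-g)=1$.
\end{proof}

\paragraph{Key step: comparing occupancies on all sets.}

\begin{lemma}\label{lem:key}
Let $\nu$ be a supply, let $\mu=\nu U$, and let $C$ be a set of nodes on which $\mu\ge1$. Start any policy at a node $w$. Let $q(x)$ be the probability that it visits $x$ and that all nodes it visits before $x$ lie in $C$. Then for every $h\ge h(w)$ and $B\subseteq\X_h$,
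\begin{equation}\label{eq:key}
q(B)\ \le\ \lambda^{\mu(\X_h\setminus B)}\,U(w,B)\ \le\ \lambda^{|\nu|}\,U(w,B).
\end{equation}
If $\mu$ is integer valued, the same holds with $A$ in place of $\lambda$.
\end{lemma}
\begin{proof}
The second inequality follows from~\eqref{eq:flow}. We prove the first by induction on $h$. It holds in layer $h(w)$, where $q=U(w,\cdot)$. Assume it for layer $h$, and fix $B\subseteq\X_{h+1}$. For $x\in\X_h$ and $t\in[0,1)$ define
\[
g(x)=\bP(B\mid x),\qquad B_t=\{x\in\X_h:g(x)>t\},\qquad n(t)=\mu(\X_{h+1}\setminus B)-\mu(\X_h\setminus B_t).
\]
By~\eqref{eq:flow},
\[
\int_0^1\mu(\X_h\setminus B_t)\,dt=\sum_{x\in\X_h}\mu(x)\big(1-g(x)\big)\le\mu(\X_{h+1}\setminus B),
\]
so $\int_0^1n\ge0$. The function $n$ is a constant plus $\sum_{x\in\X_h}\mu(x)\one_{[0,g(x))}$. Thus $n-\one_{[0,g(x))}$ is nonincreasing whenever $\mu(x)\ge1$. Lemma~\ref{lem:scalar} therefore applies with $g=g(x)$ for each $x\in C\cap\X_h$.

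We have $U(w,B)=\int_0^1U(w,B_t)\,dt$. Applying the induction hypothesis to each $B_t$ gives
\begin{align*}
\lambda^{\mu(\X_{h+1}\setminus B)}\,U(w,B)
&\ge\int_0^1\lambda^{n(t)}q(B_t)\,dt
=\sum_{x\in\X_h}q(x)\int_0^{g(x)}\lambda^{n(t)}\,dt\\
&\ge\sum_{x\in C\cap\X_h}q(x)\min\{1,Ag(x)\}\ \ge\ q(B),
\end{align*}
where the last step is~\eqref{eq:dom}. If $\mu$ is integer valued then so is $n$, and the same induction works with base $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Apply Lemma~\ref{lem:key} with $w=x_0$ and with $C$ the set of reachable nodes. For the first claim, take an optimal supply. For the second, take $\nu=\one_{\X_0}$, whose flow is identically $1$.
\end{proof}

\textbf{From one phase to many.}
Fix a target node and a policy that reaches it. We cover the nodes this policy relies on with a supply of mass at most $v$, placed on those same nodes. We then cut the layers into $\rho$ windows, each holding mass about $v/\rho$. Once the earlier windows are learned, agents can steer into them and reproduce their supply, up to a polynomial factor. A node of the next window that this flow misses must be covered almost entirely by that window's own supply. Lemma~\ref{lem:key} then charges only $\lambda^{v/\rho}$ for the window, however many layers it spans. Lemma~\ref{lem:window} makes this precise.

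\section{Lower Bound}\label{sec:lower}

We now show that the exponents above cannot be improved in the senses stated in the introduction.

\begin{theorem}\label{thm:lower}
Consider one of the following classes of MDPs with $A$ actions and horizon $H$, together with its number $L$.
\begin{itemize}
\item[(a)] Two states and volume at most $v$, where $v\ge2$: \ $L=(v-2)/\alpha$.
\item[(b)] $S$ states and volume preserving: \ $L=(S-2)\big/\min\big\{1,\ \alpha+\sqrt{\ln A/(2\rho)}\big\}$.
\item[(c)] $S$ states, with each action in each layer acting as a permutation: \ $L=S-2$.
\item[(d)] $S$ states, with all $\bP_h$ sharing a stationary distribution $\sigma$ that satisfies $1/\sigma_{\min}\le2^{S-1}+1$: \ $L=2^{S-1}-2$.
\end{itemize}
Suppose an algorithm uses $\rho$ phases and $m\ge1$ agents. Suppose that for every MDP in the class and every reward, it returns a $0.1$-optimal policy with probability at least $2/3$. Then
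\[
m>\frac{A^k}{100\rho},\qquad\text{where }k=\Big\lfloor\frac{\min\{H-2,\ L\}}{\rho}\Big\rfloor .
\]
\end{theorem}

Part (a) is the lock of~\cite{BLM}, measured by its volume. It matches Theorem~\ref{thm:upper} for every $\rho$, up to polynomial factors. Part (c) matches Corollary~\ref{cor:one} when $H\ge S$. Part (d) shows that a common stationary distribution is not enough by itself: $O(\log H)$ states then support the full horizon threshold. So $1/\sigma_{\min}$ in Proposition~\ref{prop:vol}(ii) cannot be replaced by a polynomial in $S$.

Part (b) explains the change of base. Its instance replaces the sink by a circular conveyor belt. An agent that makes a mistake lands on the belt, and advances with probability $\alpha$ per step whatever it does. It can return to the lock after $S$ steps, but it typically needs about $S/\alpha$. A team large enough to finish in one phase sees the unusually early returns and profits from them. The smaller teams that work in many phases never see them, and so face a lock of length nearly $S/\alpha$. The proof is in Appendix~\ref{app:lower}.

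Let $m^\star$ be the least number of agents needed on the volume-preserving class, at the accuracy and confidence of Theorem~\ref{thm:lower}. For $H\ge2S$ and $\rho\le H$, our bounds give
\[
\Big(1-\sqrt{\tfrac{2\ln A}{\rho}}\Big)\frac{S\ln\lambda}{\rho}-O(\ln SAH)\ \le\ \ln m^\star\ \le\ \frac{S\ln\lambda}{\rho}+O(\ln SAH).
\]
For $\rho=1$ they give $\ln m^\star=S\ln A\pm O(\ln SAH)$. When $A=2$ we have $\lambda=4$. Already two phases then need $\Omega(2^{0.54S})$ agents, which exceeds the square root of the one-phase cost $2^S$.

\section{Discussion and Future Work}

The horizon threshold requires volume that grows with the horizon. For volume-preserving dynamics, constant accuracy and a large enough polynomial number of agents, the optimal number of phases is
\[
\Theta\Big(1+\frac{\min\{H,S\}\ln A}{\ln(SAH)}\Big).
\]

We leave two questions open. The first is the exact exponent on the volume-preserving class for a fixed $\rho\ge2$. We have determined it only for $\rho=1$ and in the limit $\rho\to\infty$. The second is whether $\widetilde O(S)$ phases suffice on this class with the sequential sample complexity $\widetilde O(S^2AH^3/\epsilon^2)$.

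\appendix

\section{Upper Bound}\label{app:upper}

\subsection{The Good Event}

Condition on the history before a phase. The agents of that phase are then independent and identically distributed. Let $f(x,a)$ be the probability that an agent visits $x$ and plays $a$, and let $f(x,a,y)=f(x,a)P(y\mid x,a)$.

The \emph{good event} is that $|\sqrt N-\sqrt{mf}|\le\zeta$ for every count $N$ in every phase, where $f$ is the corresponding probability. There are at most $2\rho S^2AH$ counts. By Lemma~\ref{lem:bin}, the good event has probability at least $1-\delta$. We assume it from now on, and write $\Delta(x,a)=1-\sum_y\hP(y\mid x,a)$ for the missing mass. In the last layer we set $\Delta=0$.

\begin{lemma}\label{lem:est}
After every phase, $\hP\le P$. Moreover, whenever the denominators are positive,
\[
\hP(y\mid x,a)\ge\Big(1-\frac{8\zeta}{\sqrt{mf(x,a,y)}}\Big)P(y\mid x,a),
\qquad
\Delta(x,a)\le8\zeta\sqrt{\frac{S}{mf(x,a)}}.
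\]
Finally, all $\pi$ and $r$ satisfy
\begin{equation}\label{eq:sim}
0\le V^\pi_{P,r}-V^\pi_{\hP,r}\le H\sum_xq^\pi(x)\max_a\Delta(x,a).
\end{equation}
\end{lemma}
\begin{proof}
In the fraction defining $\hP$, the numerator is at most $\sqrt{mf(x,a,y)}$. The denominator is positive and at least $\sqrt{mf(x,a)}$. Hence $\hP\le P$.

Let $\tau=2\zeta/\sqrt{mf(x,a,y)}$. The numerator is at least $(1-\tau)_+\sqrt{mf(x,a,y)}$, and the denominator is at most $(1+\tau)\sqrt{mf(x,a)}$. The first bound follows from $(1-\tau)_+^2/(1+\tau)^2\ge1-4\tau$. Summing it over $y$ and using $\sum_y\sqrt{P(y\mid x,a)}\le\sqrt S$ gives the second.

Since $\hP\le P$, episodes under the two models can be coupled to agree until the one under $\hP$ is absorbed. Absorption has probability at most $\sum_xq^\pi(x)\max_a\Delta(x,a)$ and loses reward between $0$ and $H$. This proves~\eqref{eq:sim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
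By Theorem~\ref{thm:cover}, $f(x,a)=U(x_0,x)/A\ge A^{-S}q^\pi(x)$ for every $\pi$. The right side of~\eqref{eq:sim} is therefore at most
\[
8\zeta H\sqrt{SA^S/m}\,\sum_x\sqrt{q^\pi(x)}\ \le\ 8\zeta SH^2\sqrt{A^S/m}\ \le\ \epsilon.\qedhere
\]
\end{proof}

\subsection{Dividing the Volume Among the Phases}

Let $v$, $D$ and $\Gamma$ be as in Theorem~\ref{thm:upper}, and put $G=e\Gamma(1+\ln\Gamma)$. Since $v\ge1$, we have $\Gamma>1$.

\begin{lemma}\label{lem:window}
Let $Z$ be a set of reachable nodes containing $x_0$, and let $\pi$ be a deterministic Markov policy. Let $q_Z(x)$ be the probability that $\pi$ reaches $x$ without leaving $Z$. There are layers $0=h_0\le h_1\le\dots\le h_\rho=H$ and supplies $\nu_1,\dots,\nu_\rho\le\one_Z$ such that $\nu_i$ vanishes on layers after $h_{i-1}$, and
\begin{equation}\label{eq:window}
q_Z(x)\le AHG\cdot\nu_iU(x)\qquad\text{for all }x\in Z\text{ with }h(x)<h_i.
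\end{equation}
\end{lemma}
\begin{proof}
\emph{The supply.} Define $\nu$ layer by layer, giving each node of $Z$ just enough to raise its flow to $1$:
\[
\nu(y)=\one_Z(y)\Big(1-\sum_x\nu U(x)\,\bP(y\mid x)\Big)_+ .
\]
Then $\nu\le\one_Z$ and $\nu U(y)=\max\{\one_Z(y),\ \sum_x\nu U(x)\bP(y\mid x)\}$. Let $\nu^*$ attain $\vol(\M)$. Induction on layers gives $\nu U\le\nu^*U$. Summing over the last layer gives $|\nu|\le v$.

Once the $h_i$ are chosen, $\nu_i$ is the restriction of $\nu$ to the layers $h\le h_{i-1}$. In those layers $\nu_iU=\nu U\ge1$ on $Z$, so~\eqref{eq:window} holds there.

\emph{Case $D=H$.} Take $h_i=\min\{H,i\lceil H/\rho\rceil\}$. A node $x$ with $h_{i-1}<h(x)<h_i$ lies at most $H/\rho$ steps after layer $h_{i-1}$. By~\eqref{eq:dom},
\[
q_Z(x)\le\Gamma\sum_{w\in Z\cap\X_{h_{i-1}}}U(w,x)\le\Gamma\,\nu_iU(x).
\]

\emph{Case $D=v/\alpha$.} Here $\Gamma=\lambda^{v/\rho}$. Let $h_i$ be the largest $h\le H$ such that the layers strictly between $h_{i-1}$ and $h$ have $\nu$-mass at most $v/\rho$. If $h_i<H$, the layers in $(h_{i-1},h_i]$ have mass more than $v/\rho$. Since $|\nu|\le v$, it follows that $h_\rho=H$.

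Fix $i$, and let $\nu'$ be the restriction of $\nu$ to the layers strictly between $h_{i-1}$ and $h_i$. Put $\eta=1/(1+\ln\Gamma)$. Call a node $w\in Z$ with $h(w)<h_i$ \emph{warm} if $\nu_iU(w)\ge\eta$, and \emph{cold} otherwise. Warm nodes satisfy~\eqref{eq:window}, and $x_0$ is warm.

On both kinds of nodes, $\nu_iU+\nu'U=\nu U\ge1$. So the supply $\nu'/(1-\eta)$ has flow at least $1$ on the set $C$ of cold nodes. For this supply and this set, the factor in Lemma~\ref{lem:key} is
\[
\lambda^{|\nu'|/(1-\eta)}\le\Gamma^{1/(1-\eta)}=e\Gamma .
\]
Let $x$ be cold. A trajectory that reaches $x$ inside $Z$ has a last warm node $w$ before $x$. It then moves to some node $y$ and stays in $C$ until $x$. By Lemma~\ref{lem:key} started at $y$, and then by~\eqref{eq:dom},
\[
q_Z(x)\le\sum_{w\text{ warm}}q^\pi(w)\sum_yP(y\mid w,\pi(w))\,e\Gamma\,U(y,x)
\le eA\Gamma\sum_{w\text{ warm}}q^\pi(w)\,U(w,x).
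\]
For warm $w$, the Markov property gives $\nu_iU(x)\ge\nu_iU(w)\,U(w,x)\ge\eta\,U(w,x)$. Also $\sum_wq^\pi(w)\le H$. Thus $q_Z(x)\le(eA\Gamma H/\eta)\,\nu_iU(x)$, which is~\eqref{eq:window}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $p_0=\epsilon/(SH^2)$. Since $\zeta^2=2\ell$ and $e<4$, the assumption on $m$ gives
\begin{equation}\label{eq:m}
m\ge2^{11}\zeta^2S^5A^2H^6G/p_0^2 .
\end{equation}
Fix a node $z$, and let $p=\max_\pi q^\pi(z)$. We will show that after the last phase
\begin{equation}\label{eq:node}
p\,\Delta(z,a)\le p_0\qquad\text{for every }a.
\end{equation}
There are $SH$ nodes, so~\eqref{eq:node} and~\eqref{eq:sim} imply~\eqref{eq:goal}. The claim is trivial if $p\le p_0$, so assume $p>p_0$.

\textbf{Pruning.}
Let $\pi$ be a deterministic Markov policy with $q^\pi(z)=p$, and put $\beta=p/(2S^2H)$. Go through the edges $(x,\pi(x),y)$ in order of layers. Delete an edge if the probability that $\pi$ traverses it, having used no deleted edge before, is less than $\beta$. Let $\tq(x)$ be the probability that $\pi$ reaches $x$ along kept edges, and let $Z=\{x:\tq(x)>0\}$. At most $S^2H$ edges are deleted, so
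\[
\tq(z)\ge p/2,\qquad \tq\ge\beta\text{ on }Z,\qquad \tq(x)P(y\mid x,\pi(x))\ge\beta\text{ on kept edges}.
\]
Also $\tq\le q_Z$. Take $h_i$ and $\nu_i$ from Lemma~\ref{lem:window}.

\textbf{Induction on phases.}
We claim that after phase $i$, every kept edge leaving a layer $h<h_i$ satisfies $\hP\ge(1-\frac1{2H})P$. This is vacuous for $i=0$. Assume it for $i-1$, and consider phase $i$.

Let $w\in Z$ with $h(w)\le h_{i-1}$. Under the current $\hP$, the policy $\pi$ reaches $w$ with probability at least $(1-\frac1{2H})^H\tq(w)\ge\beta/2$. So does $\hpi^w$, by its optimality. Since $\hP\le P$, the same bound holds for $\hpi^w$ under the true dynamics.

Now let $x\in Z$ with $h(x)<h_i$, and let $a$ be any action. An agent may draw $w$, reach it, walk randomly to $x$, and play $a$. These events are disjoint for different $w$. Using $\nu_i\le\one_Z$, the support of $\nu_i$, and~\eqref{eq:window}, we obtain
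\begin{equation}\label{eq:f}
f(x,a)\ \ge\ \frac1{SH}\cdot\frac\beta2\cdot\frac{\nu_iU(x)}{A}\ \ge\ \frac{\beta\,\tq(x)}{2SA^2H^2G}.
\end{equation}
A kept edge leaving $x$ therefore has
\[
f(x,\pi(x),y)\ge\frac{\beta^2}{2SA^2H^2G}=\frac{p^2}{8S^5A^2H^4G}.
\]
By~\eqref{eq:m}, $mf(x,\pi(x),y)\ge256\zeta^2H^2$. Lemma~\ref{lem:est} now completes the induction.

\textbf{The last phase.}
Since $h_\rho=H$, inequality~\eqref{eq:f} applies to $z$ in phase $\rho$. It gives $f(z,a)\ge p^2/(8S^3A^2H^3G)$. By Lemma~\ref{lem:est} and~\eqref{eq:m},
\[
p\,\Delta(z,a)\le8\zeta\sqrt{8S^4A^2H^3G/m}\le p_0 .
\]
This proves~\eqref{eq:node} and the theorem.\qed

\section{Lower Bound}\label{app:lower}

\subsection{Locks That Leak}

A \emph{lock of length $T\le H-1$} is a family of MDPs indexed by a key of actions $(a_0,\dots,a_{T-1})$. Episodes start in a distinguished state $\star$. At $(h,\star)$ with $h<T$, action $a_h$ stays in $\star$. Every other action leaves $\star$, with a distribution that does not depend on the key. Transitions at all other reachable nodes do not depend on the key either. From layer $T$ on, every action leaves the state unchanged.

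The lock has \emph{leak at most $\xi$} if, for every key and policy, the probability of leaving $\star$ and returning to it by layer $T$ is at most $\xi$. The next lemma extends the argument of~\cite{BLM} to locks that leak.

\begin{lemma}\label{lem:lock}
Let $k\ge1$, and consider a lock of length $T=\rho k+1$ with leak at most $A^{-k}$. Give reward $1$ at node $(T,\star)$ and $0$ elsewhere. For any algorithm with $\rho$ phases and $1\le m\le A^k/(100\rho)$ agents, there is a key on which it returns a $0.1$-optimal policy with probability less than $2/3$.
\end{lemma}
\begin{proof}
Draw the key uniformly. Define a \emph{censored} run as follows. In phase $i$, stop an agent as soon as it arrives at $(ik,\star)$, or returns to $\star$ in a layer $h\le T$. Complete its trajectory in a fixed way that does not depend on the key. Couple the censored and true runs so that they agree unless some agent is stopped.

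The censored history through phase $i$ is a function of the first $ik$ key symbols and of randomness independent of the key. The policies of phase $i$ are therefore independent of $a_{(i-1)k},\dots,a_{ik-1}$. To arrive at $(ik,\star)$ without leaving $\star$, an agent must guess these $k$ symbols. This has probability at most $A^{-k}$. A return to $\star$ also has probability at most $A^{-k}$. So the two runs differ with probability at most $2\rho mA^{-k}\le0.02$.

The policy returned by the censored run is independent of the last symbol $a_{\rho k}$. Its expected value is thus at most $1/A+A^{-k}\le0.51$, whereas the optimal value is $1$. By Markov's inequality, the true run succeeds with probability at most $0.51/0.9+0.02<2/3$. The same bound holds for some fixed key.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The claim is trivial for $k=0$. Otherwise put $T=\rho k+1$, so that $T\le H-1$ and $T-1\le L$. By Lemma~\ref{lem:lock}, it suffices to find in each class a lock of length $T$ with leak at most $A^{-k}$.

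\textbf{(a) The sink.}
Wrong actions lead to an absorbing state, so there is no leak. Place supply $1$ on $x_0$, supply $\alpha$ on each $(h,\star)$ with $1\le h\le T$, and supply $1/A$ on the sink in layer $1$. The flow is at least $1$ on all reachable nodes. The total mass is $2+(T-1)\alpha\le v$.

\textbf{(b) The conveyor belt.}
The states are $\mathbb Z_S$, with $\star=0$. In layers $h<T$, a wrong action at $0$ leads to $1$. At a state $s\ne0$, every action leads to $s+1$ with probability $\alpha$ and stays at $s$ otherwise. Under a uniformly random action, every state, including $0$, advances with probability $\alpha$. Hence $\bP_h$ is doubly stochastic.

A return by layer $T$ needs $S-1$ advances during the $\rho k$ steps that leave layers $1,\dots,T-1$. These advances do not depend on the actions, so the leak is at most $\Pr[\mathrm{Bin}(\rho k,\alpha)\ge S-1]$. Let $\theta=\min\{1,\alpha+\sqrt{\ln A/(2\rho)}\}$. By the choice of $k$, we have $S-1>\theta\rho k$. If $\theta=1$, the leak is zero. Otherwise, Hoeffding's inequality bounds it by $\exp(-2\rho k(\theta-\alpha)^2)=A^{-k}$.

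\textbf{(c) Transpositions.}
The states are $0,\dots,S-1$, with $\star=0$. In layer $h<T$, the key action is the identity, and every other action swaps $0$ with $h+1$. Only the states $0,\dots,h$ are reachable in layer $h$, so there is no leak.

With $T=S-1$, the key reaches $(T,\star)$ surely, while the random walk reaches it with probability $A^{-(S-1)}$. So the factor $A^{S-1}$ in Theorem~\ref{thm:cover} is attained.

\textbf{(d) A binary counter.}
Give $\star$ weight $1/\alpha$, and give the other states weights $1,2,4,\dots,2^{S-2}$. These other weights sum to $W=2^{S-1}-1\ge T$. Let $F_h$ be the set of these states whose weights form the binary expansion of $h$, and let $E_h$ be the rest of them. The sets $F_h$ and $E_h$ have weights $h$ and $W-h$. Moving to a set means choosing one of its states with probability proportional to weight.

In layer $h<T$, wrong actions at $\star$ and all actions in $F_h$ move to $F_{h+1}$. All actions in $E_h$ move to $\star$ with probability $1/(W-h)$, and otherwise to $E_{h+1}$.

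Apply $\bP_h$ to the weights. The set $F_{h+1}$ receives $h+1$, the set $E_{h+1}$ receives $W-h-1$, and $\star$ receives $(1/\alpha-1)+1=1/\alpha$. So the weights are invariant. After normalization, $1/\sigma_{\min}=W+1/\alpha\le2^{S-1}+1$. No state of $E_h$ is reachable in layer $h$, so there is no leak.\qed

\section{Auxiliary Lemma}

\begin{lemma}\label{lem:bin}
If $X$ is binomial with mean $b$ and $\ell>0$, then $|\sqrt X-\sqrt b|\le\sqrt{2\ell}$ with probability at least $1-2e^{-\ell}$.
\end{lemma}
\begin{proof}
Assume $b>0$. By the Chernoff and Bernstein inequalities, $b-\sqrt{2b\ell}\le X\le b+\sqrt{2b\ell}+2\ell/3$ with probability at least $1-2e^{-\ell}$. The upper bound is at most $(\sqrt b+\sqrt{2\ell})^2$. When $X\le b$, the lower bound gives $\sqrt b-\sqrt X\le(b-X)/\sqrt b\le\sqrt{2\ell}$.
\end{proof}

\end{document}
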